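# Decision diagrams for sparse smoothing with size independent of the smoothness parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic optimization problems with indicator variables and a banded matrix can be solved approximately as shortest path problems, in a decision diagram built before the data arrive. For the filters used with time series, the known bounds on the width of the diagram are exponential in the square root of the smoothness parameter. We ask whether the width needs to depend on this parameter at all, and answer the question for every filter. The width can be bounded in terms of the accuracy $\epsilon$ alone if and only if the unit-circle factor of the filter is a divisor or a power of a binomial $\zeta^s\pm1$. The optimal width is $\epsilon^{-\Theta(1)}$ for moving averages, and $\epsilon^{-\Theta(\log(1/\epsilon))}$ for the Hodrick–Prescott filter and all higher-order differences. The diagrams also yield conic quadratic approximations of the convex hull, with a number of variables that is linear in the dimension and independent of the condition number.

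## 1 Introduction

This paper concerns the mixed-integer quadratic problem

$$
\min_{x\in\mathbb R^n,\ z\in\{0,1\}^n}\ d^\top x+c^\top z+\tfrac12x^\top Qx\quad\text{s.t.}\quad x\circ(\mathbf 1-z)=0, \tag{1}
$$

where $Q\succeq I$ is banded and $\circ$ is the entrywise product. The matrix is known in advance, while $c$ and $d$ are revealed later. Gómez, Han and Lozano (2024) showed how to compile $Q$ into a decision diagram, after which each instance of (1) becomes a shortest path problem. We study how large such a diagram must be.

### 1.1 Filters and the smoothness parameter

In monitoring applications, $-d$ is an observed signal, $c$ penalizes the support of the estimate $x$, and

$$
x^\top Qx=\|x\|^2+\lambda\sum_i\Big(\sum_j p_jx_{i+j}\Big)^2 \tag{2}
$$

up to boundary terms. We call the nonzero real polynomial $p(\zeta)=\sum_jp_j\zeta^j$ the *filter*, and $\lambda\ge0$ the *smoothness parameter*. Differences of order $m$ correspond to $p=(\zeta-1)^m$, and $m=2$ is the filter of Hodrick and Prescott (1997). The moving average with window $b$ corresponds to $p=\zeta^b-\frac1b\sum_{j<b}\zeta^j$.

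First differences give tridiagonal matrices, for which exact methods of quadratic size exist (Liu et al. 2023). For larger bandwidths, Gómez et al. (2024) keep in each state only the most recent entries of $z$. They control the error through the decay of inverses of banded matrices (Demko et al. 1984). Their bound on the width is polynomial in the inverse accuracy, with an exponent of order $\sqrt{\operatorname{cond}(Q)}\asymp\sqrt\lambda$. For the Hodrick–Prescott filter at the customary value $\lambda=1600$, this exponent exceeds 100. The diagrams also grow in their experiments: for a moving average with $b=3$, the number of arcs rises from 56,789 to 963,643 as $\lambda$ goes from $0.25$ to $5$.

Later work relies on the same decay rate. Choi et al. (2026) construct approximate diagrams of size linear in $n$ for broad classes of sparse matrices. Fattahi and Gómez (2026) assume a bounded spectrum and obtain formulations that are exact with high probability for random data. There are also methods that solve one instance at a time, either approximately (Bienstock and Chen 2024) or exactly under a margin condition (Bhathena et al. 2026). To our knowledge, no bound on the width that is uniform in $n$ and $\lambda$ was known for these filters, and neither was any obstruction to one.

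### 1.2 Overview of the results

Let $w_p(\epsilon)$ be the smallest width that guarantees error $\epsilon\|d\|^2$ for all $n$ and $\lambda$; see §2 for the definition. The *unit-circle factor* of $p$ is the monic polynomial $q$ formed by the roots of $p$ of modulus one, with their multiplicities. We prove that

> $w_p(\epsilon)$ is finite for every $\epsilon>0$ if and only if $q$ is a divisor or a power of a binomial $\zeta^s\pm1$.

We also determine the order of $\log w_p(\epsilon)$ for moving averages and differences. The table lists some consequences.

| Filter | $q$ | $w_p(\epsilon)$ for small $\epsilon$ |
|---|---|---|
| Moving average | $\zeta-1$ | $\epsilon^{-\Theta(1)}$ |
| Differences of order $m\ge2$ | $(\zeta-1)^m$ | $\epsilon^{-\Theta(\log(1/\epsilon))}$ |
| Seasonal sum | $1+\zeta+\dots+\zeta^{11}$ | finite |
| Seasonal difference, applied twice | $(\zeta^{12}-1)^2$ | finite |
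| Seasonal sum, applied twice | $(1+\zeta+\dots+\zeta^{11})^2$ | infinite |
| Ordinary and seasonal difference | $(\zeta-1)(\zeta^{12}-1)$ | infinite |
| Cycle of irrational period | $\zeta^2-\zeta/2+1$ | infinite |

For moving averages, the condition number therefore disappears from the approximation scheme, both from the exponent and from the constant. For the Hodrick–Prescott filter it can be removed at a quasi-polynomial price, and that price is unavoidable.

The construction rests on two ideas. First, the zeros of $z$ need only be located up to a small fraction of the correlation length of the filter. Second, for differences and moving averages, influence decays geometrically in the *number of zeros* crossed, however they are spaced. The second fact is a discrete relative of the decay of inverse B-spline Gram matrices (see Passenbrunner and Shadrin 2014). We prove both with tools from subspace correction methods (Xu 1992), and we borrow from Kornhuber and Yserentant (2016) the idea of obtaining locality from a stable decomposition.

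The lower bounds hold for any choice of states and arc lengths. One of them uses the potential argument of Wang (2024) for approximate counting. Roots of unity are also known to govern a different question about the same kind of covariance matrices, the stability of Kalman filtering under random erasures (Park and Sahai 2013).

### 1.3 Outline and notation

Section 2 defines the diagrams and the matrices. Section 3 constructs diagrams of bounded width, and §4 proves the lower bounds. Section 5 derives the approximation of the convex hull. One elementary lemma is proved in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$. Intervals consist of integers unless stated otherwise, and products of sequences are entrywise. Unmarked norms are Euclidean or spectral, and $\langle x,y\rangle_Q=x^\top Qy$. Let $V(z)$ be the space of vectors that vanish at the zeros of $z$, and let

$$W(z)=(Q\circ zz^\top)^\dagger .$$

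Thus $x=W(z)d$ is the element of $V(z)$ that satisfies $\langle x,y\rangle_Q=d^\top y$ for all $y\in V(z)$. In particular,

$$
\|W(z)d\|_Q\le\|d\|,\qquad d^\top W(z)d=\max_{y\in V(z)}\ 2d^\top y-\|y\|_Q^2. \tag{3}
$$

The letter $C$ denotes positive constants that may change between occurrences. They may depend on the filter and on the parameter $k$ of Definition 3, but not on $n$, $\lambda$, $\epsilon$ or $z$. We write $a\asymp b$ if $a/C\le b\le Ca$.

## 2 Background on decision diagrams and filters

### 2.1 Accurate diagrams

Eliminating $x$ turns (1) into the minimization of $c^\top z-\frac12d^\top W(z)d$ over $z\in\{0,1\}^n$.

A *decision diagram* is a directed graph with $n+1$ layers, the first of which holds a single root. Each node in layer $\ell\le n$ has two arcs to the next layer, one for each value of $z_\ell$. We write $\ell(a)$ and $\nu_a$ for the layer and the value of arc $a$. Every $z$ determines one path from the root. The *width* is the largest number of nodes in a layer.

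**Definition 1** ($\epsilon$-accurate diagram). A diagram whose arcs carry functions $g_a:\mathbb R^n\to\mathbb R$ is *$\epsilon$-accurate* for $Q$ if

$$
\Big|\sum_{a\in\operatorname{path}(z)}g_a(d)-d^\top W(z)d\Big|\le\epsilon\|d\|^2\qquad\text{for all }z\text{ and }d.
$$

It is *conic* if $g_a(d)=\|U_a^\top d\|^2$ for some matrices $U_a$. We let $w(Q,\epsilon)$ be the smallest width of an $\epsilon$-accurate diagram.

With arc lengths $c_{\ell(a)}\nu_a-\frac12g_a(d)$, a shortest path solves (1) within $\epsilon\|d\|^2$. The diagrams of Gómez et al. (2024) are conic, with one column in each $U_a$. Their error is measured against $n\|d\|_\infty^2$, which is at least $\|d\|^2$.

**Remark 1.** If $Q'$ is the principal submatrix of $Q$ on an interval, then $w(Q',\epsilon)\le w(Q,\epsilon)$. To see this, fix $z$ and $d$ to zero outside the interval, and move the functions of the forced arcs to the first and last remaining layers. ∎

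### 2.2 Matrices associated with a filter

Let $Q_n(p,\lambda)$ be the Toeplitz matrix defined by (2) when $x$ is extended by zeros and $i$ ranges over $\mathbb Z$. Set

$$w_p(\epsilon)=\sup_{n,\lambda}\ w\big(Q_n(p,\lambda),\epsilon\big).$$

By Remark 1, lower bounds on $w_p$ also hold under the other usual boundary conventions. We prove the upper bounds for a class of matrices that includes those used by Gómez et al. (2024).

**Definition 2** (Tame polynomial). A monic real polynomial $q$ is *tame* if, for some $s\ge1$, either $q$ divides $\zeta^s-1$ or $q=(\zeta^s\pm1)^m$ with $m\ge1$. In the first case we set $m=1$.

Divisors of $\zeta^s+1$ are included, since they divide $\zeta^{2s}-1$.

**Definition 3** (Matrix of type $q$). Fix an integer $k\ge\max\{1,\deg q\}$, and define $(Ax)_i=\sum_jq_jx_{i+j}$ for $i\in[n-\deg q]$. A matrix is *of type $q$* if it equals $I+\lambda A^\top GA$, where $G$ is symmetric, has bandwidth at most $k$, has its spectrum in $[1/k,k]$, and is Toeplitz outside its first and last $k$ rows and columns.

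Differences of order $m$ are of type $(\zeta-1)^m$, with $G=I$.

**Example 1** (Moving average). Let $b_i=\min\{b,i-1\}$ and $\delta_i=x_i-x_{i-1}$ for $i\ge2$. The penalized residuals are

$$
x_i-\frac1{b_i}\sum_{j=1}^{b_i}x_{i-j}=\sum_{l=0}^{b_i-1}\Big(1-\frac l{b_i}\Big)\delta_{i-l}=:(\Gamma\delta)_i .
$$

The matrix $\Gamma$ is banded and unit lower triangular. After its first $b$ rows it is Toeplitz, with symbol $(1-\frac1b\sum_{j=1}^b\zeta^j)/(1-\zeta)$. This polynomial has no root in the closed unit disk, so its reciprocal has summable coefficients and $\|\Gamma^{-1}\|\le C$. Hence $Q$ is of type $\zeta-1$ with $G=\Gamma^\top\Gamma$, for a value of $k$ that depends only on $b$. ∎

**Example 2** (General filter). Write $p=q\tilde p$, where $q$ is the unit-circle factor. Let $G$ be the Toeplitz matrix with the strictly positive symbol $|\tilde p|^2$, and form the matrix of type $q$ of order $n+2\deg q$. Its principal submatrix on the middle $n$ indices is $Q_n(p,\lambda)$. ∎

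## 3 Decision diagrams for tame filters

This section proves the following result.

**Theorem 1.** *Let $q$ be tame, let $Q$ be of type $q$, and let $0<\epsilon\le1/2$. There is a conic $\epsilon$-accurate diagram for $Q$ of width at most*

$$
\bar w=\begin{cases}\epsilon^{-C}&\text{if }q=\zeta-1,\\ \epsilon^{-C\log(1/\epsilon)}&\text{if }q=(\zeta-1)^m,\\ \exp(\epsilon^{-C})&\text{in general.}\end{cases}
$$

*Each $U_a$ has at most $\epsilon^{-C}$ columns. The diagram can be built with a number of real arithmetic operations polynomial in $n$ and $\bar w$. Afterwards, any instance of (1) is solved within $\epsilon\|d\|^2$ in $O(n\bar w)$ operations.*

Throughout the section, $L=\lambda^{1/(2m)}$ is the correlation length, so that

$$\|x\|_Q^2\asymp\|x\|^2+L^{2m}\|Ax\|^2 .$$

### 3.1 Local estimates

**Definition 4** (Cells and signatures). Given an integer $h\ge1$, the *cells* are the intervals $((j-1)h,jh]\cap[n]$. The *signature* of a set $Z$ in a cell lists, for each residue class modulo $s$, the number of points of $Z$ in that class and cell, capped at $m$. The signatures of $z$ are those of its set of zeros.

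Let $\mathcal N$ be the space of real sequences $\pi$ on $\mathbb Z$ with $\sum_jq_j\pi_{i+j}=0$ for all $i$. Let $\mathcal N_Z$ consist of those that vanish on $Z$. For an interval $J$, we write $\|x\|_J$ for the norm of the restriction of $x$, and $\|Ax\|_J$ for the norm over the rows of $A$ that involve only indices in $J$.

Fix a smooth function $\eta:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. For $J=(a,a+r]$, let $\eta_J(i)=\eta((i-a)/r)$.

**Lemma 1.** *There is an integer constant $r_*\ge12k$ such that the following hold for every interval $J\subseteq[n]$ of length $r\ge r_*$ and every $Z\subseteq J$.*

*(a) If $x$ vanishes on $Z$, then $\min_{\pi\in\mathcal N_Z}\|x-\pi\|_J\le Cr^m\|Ax\|_J$.*

*(b) Suppose that $J$ is a union of cells and that $Z'\subseteq J$ has the same signatures as $Z$. For each $\pi\in\mathcal N_Z$ there is $\pi'\in\mathcal N_{Z'}$ with $\|\pi-\pi'\|_J\le C(h/r)\|\pi\|_J$.*

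*(c) For every $x$, $\|A(\eta_Jx)\|_J\le C(\|Ax\|_J+r^{-m}\|x\|_J)$.*

*(d) For $\pi\in\mathcal N$, the vectors $v=A(\eta_J\pi)$ and $A^\top Gv$ are supported in $J$. Their norms are at most $Cr^{-m}\|\pi\|_J$ and $Cr^{-2m}\|\pi\|_J$, respectively.*

The proof is in Appendix A. Parts (a) and (b) are where tameness matters.

We use the following partition of unity twice. Split $[n]$ into consecutive intervals $I_1,\dots,I_M$ of length at least $r_*$, followed by a possibly empty remainder $I_{M+1}$. Put $I_0=\emptyset$, $\eta_0=1$, $\eta_{M+1}=0$, and $\eta_j=\eta_{I_j}$ for $j\in[M]$. Define

$$
J_j=I_j\cup I_{j+1},\qquad \chi_j=\eta_j-\eta_{j+1}\qquad(0\le j\le M). \tag{4}
$$

On $[n]$, the functions $\chi_j$ are nonnegative and sum to one, and $\chi_j$ vanishes outside $J_j$.

### 3.2 Effects of rounding the zeros

We show that signatures determine $W(z)$ up to a small error, provided that the cells are short compared with $L$.

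**Proposition 1.** *There is a constant $\alpha\ge1$ with the following property. If $0<\epsilon\le1/2$, $n\ge\epsilon L$ and $h\le\epsilon^\alpha L$, then any $z$ and $z'$ with the same signatures satisfy $\|W(z)-W(z')\|\le C\epsilon$.*

The proof expands $W(z)d$ into pieces that are smooth at successively finer scales, and moves each piece into $V(z')$. The next lemma provides the pieces.

**Lemma 2.** *Let $z$ and $z'$ have the same signatures, and let $r$ be a multiple of $h$ with $r_*\le r\le\min\{n,L\}$. There is a linear map $\Pi_r:V(z)\to V(z)$ such that, for a constant $C_1\ge1$,*

$$
\begin{aligned}
\|\Pi_ru\|_Q&\le C_1\|u\|_Q, & \|u-\Pi_ru\|&\le C_1(r/L)^m\|u\|_Q,\\
\|Q\Pi_ru\|&\le C_1(L/r)^m\|u\|_Q,\qquad & \operatorname{dist}_Q(\Pi_ru,V(z'))&\le C_1(h/r)(L/r)^m\|u\|_Q .
\end{aligned}
$$

*Proof.* Use (4) with $M=\lfloor n/r\rfloor$ intervals of length $r$. Each $J_j$ is a union of cells and has length between $r$ and $2r$. Let $Z$ be the set of zeros of $z$, and let $\pi_j$ be the projection of $u$ onto $\mathcal N_{Z\cap J_j}$ in the norm $\|\cdot\|_{J_j}$. Define

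$$
\Pi_ru=\sum_{j=0}^M\chi_j\pi_j=\pi_0+\sum_{j=1}^M\eta_j(\pi_j-\pi_{j-1}). \tag{5}
$$

The first expression shows that $\Pi_ru\in V(z)$. By Lemma 1(a),

$$
\|u-\Pi_ru\|\le Cr^m\|Au\|,\qquad \|\pi_j-\pi_{j-1}\|_{I_j}\le Cr^m\big(\|Au\|_{J_{j-1}}+\|Au\|_{J_j}\big).
$$

Apply Lemma 1(d) to the second expression in (5). The resulting terms have disjoint supports, so

$$\|A\Pi_ru\|\le C\|Au\|,\qquad\|A^\top GA\Pi_ru\|\le Cr^{-m}\|Au\| .$$

Since $\|Au\|\le CL^{-m}\|u\|_Q$ and $r\le L$, the first three bounds follow.

For the last bound, replace each $\pi_j$ in (5) by the sequence $\pi_j'$ from Lemma 1(b). This gives a vector $y\in V(z')$, and $\|\pi_j-\pi_j'\|_{J_j}\le C(h/r)\|u\|_{J_j}$. Hence $\|\Pi_ru-y\|\le C(h/r)\|u\|$, and Lemma 1(d) gives $\|A(\Pi_ru-y)\|\le Cr^{-m}(h/r)\|u\|$. □

*Proof of Proposition 1.* Set $\tau=C_1^{-2}$ and $\theta=\sqrt{1-\tau/2}$. Fix an integer constant $R>1/\theta$ such that

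$$C_1/R+\sum_{l\ge1}(R\theta)^{-l}\le1/4 .$$

Let $N$ be the least integer with $\theta^N\le\epsilon$, so that $R^{N+1}\le\epsilon^{-C}$. Define the scales

$$r_j=R^{N-j}\,h\Big\lfloor\frac{\epsilon L}{R^{N+1}h}\Big\rfloor\qquad(0\le j\le N).$$

They satisfy $r_j\le n$ and $r_j\le R^{-j-1}L$. If $\alpha$ is large, then also $r_N\ge\max\{r_*,\epsilon^{C}L\}$, with $C$ independent of $\alpha$.

Let $\|d\|=1$ and $x=W(z)d$. Put $u_0=x$ and $u_{j+1}=u_j-\tau\Pi_{r_j}u_j$. We prove by induction that $\|u_j\|_Q\le\theta^j$.

**Base case.** The bound for $j=0$ is part of (3).

**Inductive step.** Let $y=u_j-\Pi_{r_j}u_j$. Since $y\in V(z)$,

$$\langle u_j,y\rangle_Q=\Big(d-\tau\sum_{i<j}Q\Pi_{r_i}u_i\Big)^{\!\top}y .$$

Lemma 2 and the induction hypothesis give

$$
|\langle u_j,y\rangle_Q|\le\Big(1+\tau C_1\sum_{i<j}(L/r_i)^m\theta^i\Big)C_1(r_j/L)^m\theta^j
\le\theta^j\Big(C_1R^{-j-1}+\sum_{i<j}R^{i-j}\theta^i\Big)\le\frac{\theta^{2j}}4 .
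$$

Therefore

$$
\|u_{j+1}\|_Q^2=(1-2\tau)\|u_j\|_Q^2+2\tau\langle u_j,y\rangle_Q+\tau^2\|\Pi_{r_j}u_j\|_Q^2
\le(1-\tau)\|u_j\|_Q^2+\frac\tau2\theta^{2j}\le\theta^{2j+2},
$$

which completes the induction.

Now $x=u_N+\tau\sum_{j<N}\Pi_{r_j}u_j$. For $\alpha$ large, the last bound of Lemma 2 yields

$$\operatorname{dist}_Q(x,V(z'))\le\epsilon+C(h/L)(L/r_N)^{m+1}\le C\epsilon .$$

Substituting the nearest point of $V(z')$ in (3), we get $d^\top W(z')d\ge d^\top W(z)d-C\epsilon$. Exchanging $z$ and $z'$ finishes the proof. □

### 3.3 Truncation by segments

Fix a cell length $h\ge r_*$ and a vector $z$, and let $H=\max\{1,\lceil L/h\rceil\}$. We group the cells into *segments* from left to right. The current segment is closed at the end of a full cell as soon as one of the following rules applies.

- **(R1)** It has $H$ cells.
- **(R2)** We have $q=(\zeta-1)^m$, and it contains at least $m$ zeros of $z$.
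- **(R3)** We have $q=\zeta-1$, some earlier segment contains a zero, and the current segment has $2^t$ cells. Here $t$ is the number of segments strictly between the last one with a zero and the current one.

Let $I_1,\dots,I_M$ be the closed segments and $I_{M+1}$ the remainder, and define $J_j$ and $\chi_j$ by (4). The rules ensure that vectors in $V(z)$ can be cut into local pieces at bounded cost.

**Lemma 3.** *There is a constant $C_2$ such that $\sum_j\|\chi_jx\|_Q^2\le C_2\|x\|_Q^2$ for all $x\in V(z)$.*

*Proof.* Clearly $\sum_j\|\chi_jx\|^2\le\|x\|^2$. If a row of $A$ does not lie inside a closed segment, then on its indices one $\chi_j$ equals one and the others vanish. On a closed segment $I_j$, only $\chi_{j-1}=1-\eta_j$ and $\chi_j=\eta_j$ are nonzero. Lemma 1(c) thus gives

$$\sum_j\|A(\chi_jx)\|^2\le C\|Ax\|^2+C\sum_{j=1}^M|I_j|^{-2m}\|x\|_{I_j}^2 .$$

It remains to bound the last sum by $C(\lambda^{-1}\|x\|^2+\|Ax\|^2)$; for $\lambda=0$ there is nothing to prove.

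- Under (R1), $|I_j|\ge L$, so the $j$-th term is at most $\lambda^{-1}\|x\|_{I_j}^2$.
- Under (R2), no nonzero polynomial of degree less than $m$ vanishes at all the zeros in $I_j$. By Lemma 1(a), the term is at most $C\|Ax\|_{I_j}^2$.
- If only (R3) applies, then $m=1$ and $I_j$ contains no zero. The last zero $i_0$ before $I_j$ lies in the last cell of its segment. Hence every $i\in I_j$ satisfies $i-i_0\le(1+1+2+\dots+2^t)h=2|I_j|$, and the term is at most $4\sum_{i\in I_j}x_i^2/(i-i_0)^2$. On the maximal run of ones after $i_0$, Hardy's inequality gives $\sum_ix_i^2/(i-i_0)^2\le4\sum_i(x_i-x_{i-1})^2$. These terms therefore total at most $16\|Ax\|^2$. □

**Proposition 2.** *For $0<\epsilon\le1/2$ there is an integer $N\le C\log(1/\epsilon)$, independent of $z$, and there are matrices $D_0,\dots,D_M\succeq0$ such that*

$$(1-\epsilon)W(z)\preceq\sum_jD_j\preceq(1+\epsilon)W(z).$$

*Matrix $D_j$ is supported on those of the intervals $I_{j-2N},\dots,I_{j+2N+1}$ that exist. It is determined by their positions and by the entries of $z$ in them.*

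*Proof.* Let $W_j=W(z\circ\mathbf 1_{J_j})$. Then $P_j=W_jQ$ is the $Q$-orthogonal projector onto the vectors of $V(z)$ supported in $J_j$. Put $S=\sum_jW_j$ and $T=SQ=\sum_jP_j$. The operator $T$ is self-adjoint on $V(z)$ for $\langle\cdot,\cdot\rangle_Q$.

If $|j-j'|\ge3$, then $J_j$ and $J_{j'}$ are separated by a closed segment, which is longer than the bandwidth of $Q$. So $P_jP_{j'}=0$, and $T$ is a sum of three orthogonal projectors. On the other hand, for $x\in V(z)$, Lemma 3 gives

$$\|x\|_Q^2=\sum_j\langle P_jx,\chi_jx\rangle_Q\le\langle Tx,x\rangle_Q^{1/2}\,C_2^{1/2}\|x\|_Q .$$

The spectrum of $T$ on $V(z)$ therefore lies in $[1/C_2,3]$.

Truncate the Taylor series of $t^{-1/2}$ at $t=3$ to obtain a polynomial $\phi$ of degree $N\le C\log(1/\epsilon)$ with $|t\phi(t)^2-1|\le\epsilon$ on this real interval. Define

$$D_j=\phi(T)\,W_j\,\phi(T)^\top .$$

Since $ST^\top=TS$ and $S=TW(z)$, we have $\sum_jD_j=T\phi(T)^2W(z)$. For $x=W(z)d$, it follows that

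$$d^\top\Big(\sum_jD_j\Big)d=\langle x,T\phi(T)^2x\rangle_Q .$$

This is within a factor $1\pm\epsilon$ of $\|x\|_Q^2=d^\top W(z)d$.

Finally, $W_{j'}QW_{j''}=0$ whenever $|j'-j''|\ge3$. Hence $\phi(T)W_j$ involves only the matrices $W_{j'}$ with $|j'-j|\le2N$. □

### 3.4 Construction of the diagram

*Proof of Theorem 1.* It suffices to reach accuracy $C\epsilon$ and then rescale $\epsilon$. If $n<r_*$, the complete binary tree will do, so assume $n\ge r_*$.

**Very large $\lambda$.** Let $P$ be the Euclidean projector onto $V(z)\cap\ker A$. Matrix $Q$ is the identity on this subspace. On its orthogonal complement in $V(z)$, Lemma 1(a) with $J=[n]$ gives $\|x\|\le Cn^m\|Ax\|$. Thus $\|W(z)-P\|\le C(n/L)^{2m}$, and $P$ does not depend on $\lambda$. If $L>n/\epsilon$, lowering $L$ to $n/\epsilon$ therefore changes each $W(z)$ by at most $C\epsilon$. We may assume $n\ge\epsilon L$.

**Rounding.** Let $h=\max\{r_*,\lfloor\epsilon^\alpha L\rfloor\}$, so that $H\le C\epsilon^{-\alpha}$. The *letter* of a cell is its signature if $h>r_*$, and the restriction of $z$ to the cell if $h=r_*$. There are at most $C$ letters, and the letter of a cell can be computed with $C$ states as the cell is read. Form $\tilde z$ by replacing the content of each cell by the lexicographically first pattern with the same letter. By Proposition 1, $\|W(z)-W(\tilde z)\|\le C\epsilon$.

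**States and arcs.** Apply §3.3 to $\tilde z$. The state records the lengths and letters of the last $4N+2$ closed segments and of the open one, together with the partial letter of the current cell. The arc that closes $I_{j+2N+1}$ receives $D_j$, and the last arc of the path also receives all remaining matrices $D_j$. By Proposition 2, the matrix received by an arc depends only on its layer, its tail state and its value. The matrices along the path of $z$ sum to within $C\epsilon$ of $W(z)$.

**Width.** A state holds $O(NH)$ letters, which gives the general bound.

If $q=(\zeta-1)^m$, then by (R2) at most $m$ cells of a segment contain zeros. Each segment has at most $(CH)^{m+1}$ descriptions, so the width is $(CH)^{O(N)}\le\epsilon^{-C\log(1/\epsilon)}$.

Now let $q=\zeta-1$. The segment boundaries in a state are determined by its letters and by the counter $t$ of its first segment, where all values above $\log_2H$ are equivalent to the absence of an earlier zero. Encode the letters through the lengths of the runs of zero-free cells. The first and last runs cost $O(\log(2NH))$ bits. Consider any other run, of $g\ge0$ cells, together with the cell that follows it. It costs $O(\log(g+2))$ bits in a self-delimiting code. By (R3), it occupies at least $\log_2(g+2)$ segments of its own. The state therefore has a code of $O(N+\log(2NH))=O(\log(1/\epsilon))$ bits.

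**Rank and running time.** If $h=r_*$, let $F=I$. Otherwise, let $F$ be the Euclidean projector onto the vectors that, on each cell of length at least $r_*$, agree with some element of $\mathcal N$. Lemma 1(a) with $Z=\emptyset$ gives $\|(I-F)x\|\le C\epsilon\|x\|_Q$. By (3), $\|W(z)-FW(z)F\|\le C\epsilon$, so we may replace each $D_j$ by $FD_jF$.

The range of $F$ has at most $C$ dimensions per cell. In a cellwise basis, each arc matrix is thus a positive semidefinite matrix of order $O(NH)$, which we factor as $U_aU_a^\top$. Computing it takes polynomially many operations. Once $d$ is known, the coordinates of $Fd$ cost $O(n)$ operations and each arc length costs $O(N^2H^2)$. A shortest path computation and one banded linear solve then return $z$ and $x$. Enlarging $C$ absorbs the factor $N^2H^2$ into $\bar w$. □

**Remark 2** (Relative error). Take $h=r_*$ and $F=I$, and do not lower $\lambda$. The matrices along each path then sum to a matrix between $(1-\epsilon)W(z)$ and $(1+\epsilon)W(z)$. The same count gives width $((2+\lambda)/\epsilon)^C$ for moving averages and $(2+\lambda)^{C\log(1/\epsilon)}$ for differences. Even for this stronger guarantee, the dependence on $\lambda$ is polynomial. ∎

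## 4 Lower bounds

We now show that tameness is necessary, and that the first two bounds of Theorem 1 are optimal up to the value of $C$.

**Theorem 2.** *Let $q$ be the unit-circle factor of $p$. The following hold for all sufficiently small $\epsilon>0$.*

1. *If $q$ is not tame, then $w_p(\epsilon)=\infty$.*
2. *If $q=\zeta-1$, then $w_p(\epsilon)\ge1/(C\epsilon)$.*
3. *If $q=(\zeta-1)^m$ with $m\ge2$, then $\log w_p(\epsilon)\ge\log^2(1/\epsilon)/C$.*

Theorems 1 and 2, together with Remark 1 and Example 2, give the classification.

**Corollary 1.** *The width $w_p(\epsilon)$ is finite for all $\epsilon>0$ if and only if $q$ is tame. As $\epsilon\to0$, $\log w_p(\epsilon)\asymp\log(1/\epsilon)$ if $q=\zeta-1$, and $\log w_p(\epsilon)\asymp\log^2(1/\epsilon)$ if $q=(\zeta-1)^m$ with $m\ge2$.*

For the rest of the section, assume that $w=w_p(\epsilon)$ is finite, and let $\Omega$ be the set of roots of $q$.

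### 4.1 Effects of merging

We pass to the index set $\mathbb Z$. For finite $Z\subset\mathbb Z$, restrict the bi-infinite Toeplitz operator of (2) to $\ell^2(\mathbb Z\setminus Z)$, invert it, and pad with zeros. Call the result $W_Z$. The corresponding matrices on $[-\nu,\nu]$ converge strongly to $W_Z$ as $\nu\to\infty$, because they are Galerkin approximations on increasing subspaces with dense union.

Let $\mathcal H_\lambda$ be the $L^2$ space of the unit circle with weight $\rho=(1+\lambda|p|^2)^{-1}$ relative to normalized arc length. Write $\hat d(\zeta)=\sum_jd_j\zeta^j$. Parseval's identity and the Schur complement formula give

$$
\langle W_Zd,d'\rangle=\langle(I-P_Z)\hat d,\hat d'\rangle_{\mathcal H_\lambda}, \tag{6}
$$

where $P_Z$ is the orthogonal projector onto $E_Z=\operatorname{span}\{\zeta^j:j\in Z\}$.

**Definition 5** (Confusable sets). For a given $\lambda$, two distinct finite sets $Z,Z'\subset\mathbb Z_{\le0}$ are *confusable* if

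$$\|(W_{Z\cup Y}-W_{Z'\cup Y})d\|\le4\epsilon\|d\|$$

for every finite $Y\subset\mathbb Z_{>0}$ and every complex $d$ with finite support in $\mathbb Z_{>0}$.

**Lemma 4.** *For every $\lambda$, the following hold.*

*(a) Any $w+1$ distinct finite subsets of $\mathbb Z_{\le0}$ include a confusable pair.*

*(b) Any finite $B\subset\mathbb Z_{\le0}$ with $|B|>4w$ has confusable subsets with $|Z|\le2w$ and $|Z'|\ge|B|/2$.*

*Proof.* Take an $\epsilon$-accurate diagram of width at most $w$ on $[-\nu,\nu]$, with $\nu$ large. Suppose that two prefixes $\sigma,\sigma'$ on $[-\nu,0]$ reach the same node. For any suffix $\beta$, the arc functions cancel in the combination

$$W(\sigma\beta)-W(\sigma'\beta)-W(\sigma\mathbf 0)+W(\sigma'\mathbf 0).$$

This real symmetric matrix thus has norm at most $4\epsilon$. Its last two terms annihilate vectors supported on positive indices. It is therefore enough to find, for each large $\nu$, a pair of the required kind whose prefixes reach the same node: some pair then recurs for infinitely many $\nu$, and we pass to the limit. For (a), such a pair exists by the pigeonhole principle.

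For (b) we follow Wang (2024). Consider the prefixes that end at the $t$-th element of $B$ and have all their zeros in $B$, starting with the empty prefix at $t=0$. Let $f_t(j)$ be the largest number of zeros in such a prefix that shares its node with one having at most $j$ zeros. The function $f_t$ is nondecreasing. It takes at most $w$ values, since each value is the maximum over the prefixes reaching some node. Extending two prefixes in the same way shows that

$$f_{t+1}(j)\ge\max\{f_t(j),\,f_t(j-1)+1\}\qquad(j\ge1).$$

At least $w$ indices $j\in[2w]$ satisfy $f_t(j)=f_t(j-1)$. Hence $\sum_{j\in[2w]}f_t(j)$ grows by at least $w$ at each step, and $f_{|B|}(2w)\ge|B|/2$. Finally, extend both prefixes by ones up to index $0$. □

### 4.2 Roots of unequal multiplicity

When the multiplicities differ, the filter has two correlation lengths. A single zero has little effect at the longer one, and the diagram is forced to count zeros. For functions on $\mathbb R$, we write $\hat f(\xi)=\int f(t)e^{\mathrm it\xi}\,dt$.

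**Proposition 3.** *If the roots of $q$ do not all have the same multiplicity, then $\epsilon\ge1/C$.*

*Proof.* Let $m_1<m_2$ be the smallest and largest multiplicities. For large $\lambda$, put $L=\lambda^{1/(2m_1)}$ and $T=\lceil\lambda^{1/(2m_2)}\rceil$, so that $L/T\to\infty$.

We have $\rho(\zeta)\le C/(1+T^2\operatorname{dist}(\zeta,\Omega)^2)$ everywhere on the circle. We also have $\rho\ge1/C$ within distance $\pi/T$ of a root of multiplicity $m_2$. Thus $\sum_{l=0}^{T-1}\rho(\zeta e^{2\pi\mathrm il/T})\asymp1$ uniformly in $\zeta$. Averaging over these rotations gives

$$
\Big\|\sum_ja_j\zeta^{jT}\Big\|_{\mathcal H_\lambda}^2\asymp\frac1T\sum_j|a_j|^2. \tag{7}
$$

Let $\omega$ be a root of multiplicity $m_1$. Then $\rho(\omega e^{\mathrm i\xi/L})\to(1+\gamma\xi^{2m_1})^{-1}$ for some $\gamma>0$. The real function

$$K(t)=\frac1{2\pi}\int\frac{e^{\mathrm it\xi}}{1+\gamma\xi^{2m_1}}\,d\xi$$

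is continuous and positive at $0$, hence positive for $0\le t\le2\sigma$ with some $\sigma>0$. Choose a smooth nonzero $f\ge0$ with compact support in the real interval $(0,\sigma)$. Let $d_j=L^{-1/2}\omega^{-j}f(j/L)$, so that $\|d\|\le C$.

The Riemann sum $L^{-1/2}\hat d(\omega e^{\mathrm i\xi/L})$ tends to $\hat f(\xi)$. Two summations by parts bound it by $C/(1+\xi^2)$ for $|\xi|\le\pi L$. Since $\rho\le1$, dominated convergence gives, uniformly in $j$,

$$L^{1/2}\omega^j\langle\hat d,\zeta^j\rangle_{\mathcal H_\lambda}=\int f(t)K(t-j/L)\,dt+o(1).$$

Let $B$ be the set of multiples of $T$ in $[-\sigma L,0]$. Then $|\langle\hat d,\zeta^j\rangle|^2\asymp1/L$ for $j\in B$. Together with (7), this shows that every $Z\subseteq B$ satisfies

$$\|P_Z\hat d\|^2\asymp T|Z|/L\asymp|Z|/|B| .$$

Apply Lemma 4(b) and (6) with $Y=\emptyset$. We obtain $1/C-Cw/|B|\le C\epsilon$, and $|B|\to\infty$ as $\lambda\to\infty$. □

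### 4.3 Roots of equal multiplicity

From now on, all roots in $\Omega\ne\emptyset$ have multiplicity $m$. Let $L=\lambda^{1/(2m)}$ and $\gamma_\omega=|p^{(m)}(\omega)/m!|^2$. We work in the limit space

$$\mathcal H=\bigoplus_{\omega\in\Omega}L^2\Big(\mathbb R,\ \frac{d\xi}{2\pi(1+\gamma_\omega\xi^{2m})}\Big).$$

Along a sequence $\lambda\to\infty$, write $F_\lambda\leadsto F\in\mathcal H$ if

- $L^{-1/2}F_\lambda(\omega e^{\mathrm i\xi/L})\to F_\omega(\xi)$ for every $\omega$ and $\xi$, and
- $L^{-1/2}|F_\lambda(\zeta)|$ is bounded by a fixed multiple of $(1+L\operatorname{dist}(\zeta,\Omega))^{m-1}$.

Inner products pass to the limit under $\leadsto$. To see this, split the circle into the arcs nearest to each $\omega$, substitute $\zeta=\omega e^{\mathrm i\xi/L}$, and use dominated convergence. We say that $E_Z$ *converges to* $E\subset\mathcal H$ if it has a basis that converges in this sense to a basis of $E$. In that case (6) passes to the limit as well, with the projector onto $E$ in place of $P_Z$.

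We need two families of limits. First, for a fixed integer $j$,

$$L^{1/2}\zeta^j\leadsto e_j:=(\omega^j)_{\omega\in\Omega},$$

a vector of constant functions. Second, for smooth compactly supported $f=(f_\omega)_{\omega\in\Omega}$,

$$
d_j=L^{-1/2}\sum_{\omega}\omega^{-j}f_\omega(j/L)\quad\text{satisfies}\quad\hat d\leadsto\hat f,\qquad\|d\|\to\|f\|_{L^2}. \tag{8}
$$

Indeed, the diagonal terms are Riemann sums, and the terms involving two different roots tend to zero after a summation by parts.

**Lemma 5.** *There is a function $\Psi$, depending only on $p$, with $\Psi(\epsilon)\to0$ as $\epsilon\to0$ and the following property. Suppose that $Z,Z'$ are confusable along a sequence $\lambda\to\infty$. Suppose also that $E_{Z\cup Y_\lambda}$ and $E_{Z'\cup Y_\lambda}$ converge to $E$ and $E'$, where $Y_\lambda\subset\mathbb Z_{>0}$. Then*

$$|\operatorname{dist}(v,E)^2-\operatorname{dist}(v,E')^2|\le\Psi(\epsilon)$$

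*for every unit vector $v\in\mathcal H$ whose components are polynomials of degree less than $m$.*

*Proof.* Fix a smooth function $\varphi$ with integral one and compact support in $(0,\infty)$. Then $\hat\varphi(\sigma\xi)v(\xi)=\hat f(\xi)$, where the components of $f$ are combinations of derivatives of $\sigma^{-1}\varphi(t/\sigma)$. As $\sigma\to0$, $\hat f\to v$ in $\mathcal H$. The convergence is uniform in $v$, which ranges over a finite-dimensional sphere.

So for each $\delta\in(0,1)$ there is a constant $C_\delta$ such that we can take $\|\hat f-v\|\le\delta$ and $\|f\|_{L^2}^2\le C_\delta$. By (6), (8) and Definition 5, the squared distances from $\hat f$ to $E$ and $E'$ differ by at most $4\epsilon C_\delta$. We may therefore take $\Psi(\epsilon)=\inf_\delta(4\epsilon C_\delta+6\delta)$. □

The next obstruction is that the diagram must remember the phase of a zero.

**Proposition 4.** *If some $\omega\in\Omega$ is not a root of unity, then $\Psi(\epsilon)\ge1$.*

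*Proof.* Since $\bar\omega\in\Omega$ and $\omega/\bar\omega$ is not a root of unity, the vectors $e_j$ are pairwise nonparallel. By Lemma 4(a), there are distinct $j,j'\in[-w,0]$ such that $\{j\}$ and $\{j'\}$ are confusable along a sequence $\lambda\to\infty$.

Fix $\tau>0$. The return times of a torus rotation to any neighborhood of the identity have bounded gaps. Hence there are integers $t_\lambda$ with $t_\lambda/L\to\tau$ and $\omega^{t_\lambda}\to1$ for all $\omega\in\Omega$. With $Y_\lambda=\{j+t_\lambda\}$, the limit spaces are

$$E=\operatorname{span}\{e_j,\ e^{\mathrm i\tau\xi}e_j\},\qquad E'=\operatorname{span}\{e_{j'},\ e^{\mathrm i\tau\xi}e_j\}.$$

Let $v$ be a unit vector in $\operatorname{span}\{e_j,e_{j'}\}$ orthogonal to $e_j$, and put $g_\tau=(e^{\mathrm i\tau\xi}-1)e_j$. As $\tau\to0$ we have $\|g_\tau\|\to0$, and so $\operatorname{dist}(v,E')\to0$.

The weights in $\mathcal H$ are even, and $1-\cos\tau\xi=\frac12|e^{\mathrm i\tau\xi}-1|^2$. Therefore $|\langle g_\tau,v'\rangle|\le C\|g_\tau\|^2\|v'\|$ for every constant vector $v'$. Thus $g_\tau/\|g_\tau\|$ becomes orthogonal to both $v$ and $e_j$. Since $E=\operatorname{span}\{e_j,g_\tau\}$, it follows that $\operatorname{dist}(v,E)\to1$. Lemma 5 gives the claim. □

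The last obstruction is that the diagram must remember the ratios of gaps between nearby zeros.

**Proposition 5.** *Suppose that $q=q_0^m$ with $m\ge2$, where $q_0$ divides $\zeta^s-1$ and has at least three nonzero coefficients. Then $\Psi(\epsilon)\ge1/C$.*

*Proof.* Write $q_0=\sum_{j\in\Sigma}b_j\zeta^j$ with all $b_j\ne0$, and let $r=\deg q_0$. Then $0,r\in\Sigma$. Every polynomial of degree at most $r$ that vanishes on $\Omega$ is a multiple of $q_0$. So, up to scaling, $\sum_{j\in\Sigma}b_je_j=0$ is the only linear relation among the vectors $e_j$, $j\in\Sigma$. As $|\Sigma|\ge3$, the vectors $e_0$ and $e_r$ are not parallel. Let $E_0=\operatorname{span}\{e_j:j\in\Sigma\}$.

Fix a large integer $R$. By Lemma 4(a), there are $0\le a<a'\le w$ such that $Z=\{-sR^{2a}\}$ and $Z'=\{-sR^{2a'}\}$ are confusable along a sequence $\lambda\to\infty$. Take

$$Y=(\Sigma\setminus\{0,r\})\cup\{r+sR^{2a+1}\}.$$

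Each of $Z\cup Y$ and $Z'\cup Y$ has the form $\{l_j:j\in\Sigma\}$ with $l_j\equiv j\pmod s$. The Laurent polynomial $\sum_jb_j\zeta^{l_j}$ vanishes on $\Omega$. Since $m\ge2$,

$$L^{3/2}\sum_{j\in\Sigma}b_j\zeta^{l_j}\leadsto\mathrm i\xi\,y,\qquad\text{where}\quad y=\sum_{j\in\Sigma}b_jl_je_j .$$

Complete this function to a basis with the functions $L^{1/2}\zeta^{l_j}$, $j\ne0$. The limit space is then $E_0+\mathbb C\,\xi y$, provided that $y\ne0$.

For $Z$, the number $|l_r|$ exceeds every other $|l_j|$ by a factor of at least $R/C$. For $Z'$, the same is true of $|l_0|$. So $y\ne0$ in both cases, and as $R\to\infty$ the two limit spaces tend to $E_0+\mathbb C\,\xi e_r$ and $E_0+\mathbb C\,\xi e_0$. The unit vector $v=\xi e_r/\|\xi e_r\|$ lies in the first of these spaces. Its distance to the second is positive and depends only on $p$. Lemma 5 gives the claim. □

### 4.4 Moving averages and differences

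We can now conclude the proof of Theorem 2.

*Proof of Theorem 2.* **Part 1.** Let $\epsilon$ be small and suppose that $w$ is finite. If $\Omega=\emptyset$, then $q=1$ is tame. Otherwise, Propositions 3 and 4 show that $q=q_0^m$, where $q_0$ divides some $\zeta^s-1$. If $m=1$, then $q$ is tame. If $m\ge2$, Proposition 5 shows that $q_0$ has only two terms. Being real and monic with roots of modulus one, $q_0$ equals $\zeta^r\pm1$, and again $q$ is tame.

In the remaining parts $\Omega=\{1\}$. We write $\gamma=\gamma_1$, and all intervals are real.

**Part 2.** Here $m=1$, and the inverse Fourier transform of $(1+\gamma\xi^2)^{-1}$ is a positive multiple of $e^{-|t|/\sqrt\gamma}$. Fix a smooth nonzero $f\ge0$ with compact support in $(0,\infty)$, and define $d$ by (8). For $Z=\{\lfloor Lt\rfloor\}$ with $t\le0$, the quantity $\|P_Z\hat d\|^2$ tends to a fixed positive multiple of $e^{2t/\sqrt\gamma}$. Applying Lemma 4(a) to $w+1$ equally spaced values $t\in[-1,0]$ gives $1/(Cw)\le\epsilon$.

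**Part 3.** We place $N$ clusters of zeros, each in one of $2^N$ positions, and show that all of the positions can be detected at accuracy $C^{-N}$.

*The limit problem.* Given knots $t_N<\dots<t_1<t_0=0$, let

$$Z_t=\{\lfloor Lt_j\rfloor-l:\ 0\le j\le N,\ 0\le l\le m-2\}.$$

For large $\lambda$, the functions $L^{l+1/2}(1-\zeta^{-1})^l\zeta^{\lfloor Lt_j\rfloor}$ form a basis of $E_{Z_t}$. They converge to $(\mathrm i\xi)^le^{\mathrm it_j\xi}$. The Fourier transform identifies $\mathcal H$ with the dual of the Sobolev space $H^m(\mathbb R)$ with inner product

$$\mathcal E(u,v)=\int uv+\gamma\,u^{(m)}v^{(m)} .$$

The limit vectors correspond to the functionals $u\mapsto u^{(l)}(t_j)$, $l\le m-2$. Let $V_t$ be their common kernel.

Fix a smooth real $f$ with compact support in $(0,\infty)$, to be specified below. Let $u_t\in V_t$ solve $\mathcal E(u_t,v)=\int fv$ for all $v\in V_t$. If $d$ and $d'$ arise from $f$ and a real test function $f_1$ through (8), then $\langle W_{Z_t}d,d'\rangle\to\int u_tf_1$. Hence, if $Z_t$ and $Z_{t'}$ are confusable along a sequence $\lambda\to\infty$,

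$$
\|u_t-u_{t'}\|_{L^2}\le4\epsilon\|f\|_{L^2}. \tag{9}
$$

*Reduction to a tridiagonal system.* Let $\psi_j$ minimize $\mathcal E(\psi,\psi)$ over $V_t$ subject to $\psi^{(m-1)}(t_i)=\delta_{ij}$ for all $i$. All derivatives of order less than $m$ are prescribed at the knots, so this problem splits over the intervals between them. Thus $\psi_j$ is supported on the two intervals adjacent to $t_j$, and $\Gamma=(\mathcal E(\psi_i,\psi_j))_{ij}$ is tridiagonal.

The restriction of $\psi_0$ to $(0,\infty)$ does not depend on the knots. Choose $f$ with $\int f\psi_0=1$. The orthogonal complement of the functions $\psi_j$ in $V_t$ also splits over the intervals, so the component of $u_t$ in it is supported in $[0,\infty)$. Consequently,

$$u_t=\sum_jy_j\psi_j\ \text{ on }(-\infty,0],\qquad\Gamma y=(1,0,\dots,0)^\top .$$

*The coupling does not vanish.* The entry $\Gamma_{j,j+1}$ is a continuous function of the gap $b=t_j-t_{j+1}$ alone. After rescaling the gap to $[0,1]$, the energy is a multiple of $\int(v^{(m)})^2+\gamma^{-1}b^{2m}v^2$. As $b\to0$, the two minimizers, suitably normalized, tend to

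$$v_0=t^{m-1}(1-t)^m,\qquad v_1=t^m(1-t)^{m-1}.$$

Integration by parts gives $\int_0^1v_0^{(m)}v_1^{(m)}=v_0^{(m)}(1)\,v_1^{(m-1)}(1)\ne0$. We can therefore fix $b>0$ and $0<\delta<b/2$ such that $|\Gamma_{j,j+1}|\ge1/C$ whenever the gap lies in $[b-\delta,b+\delta]$.

Assume that all gaps lie in this range. Then $\Gamma$ is a sum of positive definite $2\times2$ blocks from a compact family, plus two fixed nonnegative end terms. Its spectrum lies in $[1/C,C]$, and so do the pivots $\kappa_j$ obtained by eliminating from the last row upward. Since $y_0=1/\kappa_0$ and $y_{j+1}=-\Gamma_{j,j+1}y_j/\kappa_{j+1}$, we have

$$|y_0|\asymp1,\qquad|y_{j+1}|\asymp|y_j| .$$

On each interval, $\psi_j$ is the finite-energy solution of $\psi+(-1)^m\gamma\psi^{(2m)}=0$ with fixed boundary data, so $|\psi_j^{(m)}|\le C$. For $j\ge1$, it follows that $|u_t^{(m)}|\le C|y_j|$ on the two intervals adjacent to $t_j$. Decreasing $\delta$ does not worsen these constants. For a small enough constant $\delta$, Taylor's formula then gives

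$$
|u_t(t_j+\sigma)|\ge C^{-j}|\sigma|^{m-1}\qquad(1\le j\le N,\ |\sigma|\le\delta). \tag{10}
$$

*Counting.* Consider the $2^{N^2}$ knot sequences $t_j=-jb+\delta a_j2^{-N}$, where $a_1,\dots,a_N\in[2^N]$. If $w<2^{N^2}$, then by Lemma 4(a) two of them, $t\ne t'$, satisfy (9). Choose $j$ with $t_j\ne t_j'$, and let $v=u_t-u_{t'}$. Since $m\ge2$, we have $u_{t'}(t_j')=0$, and (10) gives $|v(t_j')|\ge C^{-N}$.

Both $u_t$ and $u_{t'}$ are bounded in $H^m$ by a constant. By (9),

$$\|v\|_\infty^2\le2\|v\|_{L^2}\|v'\|_{L^2}\le C\epsilon .$$

Hence $\epsilon\ge C^{-N}$. In other words, $w\ge2^{N^2}$ for every positive integer $N<\log(1/\epsilon)/\log C$. □

**Remark 3.** Theorem 2 concerns diagrams that read the variables in time order and have one path for each $z$. It does not bound the running time of arbitrary algorithms or the size of arbitrary extended formulations. For tame polynomials with several distinct roots, we prove that $w_p(\epsilon)$ is finite but do not determine its growth. We have not optimized the constants or tested the construction numerically. ∎

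## 5 Convexification

Gómez et al. (2024) turn an exact diagram into a second-order cone description of the closed convex hull of

$$X_Q=\{(x,z,x_0)\in\mathbb R^n\times\{0,1\}^n\times\mathbb R:\ x^\top Qx\le x_0,\ x\circ(\mathbf 1-z)=0\}.$$

With one extra term, their formulation applies to any conic $\epsilon$-accurate diagram. Let $K_\epsilon$ be the set of points $(x,z,x_0)$ for which there are a unit flow $r\ge0$ from the root to the last layer and vectors $v_0$, $v_a$ with

$$
z=\sum_{a:\,\nu_a=1}r_a\mathbf e_{\ell(a)},\qquad x=v_0+\sum_aU_av_a,\qquad x_0\ge\frac{\|v_0\|^2}\epsilon+\sum_a\frac{\|v_a\|^2}{r_a}. \tag{11}
$$

Here $\mathbf e_\ell$ is a coordinate vector. A quotient with $r_a=0$ is $0$ if $v_a=0$ and $+\infty$ otherwise.

**Theorem 3.** *For the diagram of Theorem 1, system (11) is a second-order cone formulation with $O(n\bar w\epsilon^{-C})$ variables and constraints, for every $\lambda$. It satisfies $\operatorname{cl\,conv}X_Q\subseteq K_\epsilon$. Conversely, for each $(x,z,x_0)\in K_\epsilon$ there is a point $(x',z,x_0)\in\operatorname{cl\,conv}X_Q$ with $\|x-x'\|^2\le2\epsilon x_0$.*

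The proof uses a known description of the hull.

**Lemma 6** (Wei et al. 2024). *For $Q\succ0$, a point $(x,z,x_0)$ belongs to $\operatorname{cl\,conv}X_Q$ if and only if there is a matrix $\bar W$ such that*

$$(z,\bar W)\in\operatorname{conv}\{(z',W(z')):z'\in\{0,1\}^n\}\quad\text{and}\quad\begin{pmatrix}x_0&x^\top\\x&\bar W\end{pmatrix}\succeq0 .$$

*Proof of Theorem 3.* The size bound follows from Theorem 1. Let $S(r)=\epsilon I+\sum_ar_aU_aU_a^\top$. Minimizing over $v_0$ and the vectors $v_a$ reduces the last two conditions in (11) to

$$x_0\ge x^\top S(r)^{-1}x .$$

Unit flows are exactly the convex combinations of paths. If $\bar W$ is the corresponding combination of the matrices $W(z')$, then Definition 1 gives

$$\bar W\preceq S(r)\preceq\bar W+2\epsilon I .$$

The first inequality and Lemma 6 prove the inclusion.

For the converse, let $y=(\bar W+2\epsilon I)^{-1}x$ and $x'=\bar Wy$. The second inequality gives $y^\top\bar Wy+2\epsilon\|y\|^2\le x_0$. Hence $(x',z,x_0)$ satisfies the conditions of Lemma 6, and $\|x-x'\|^2=4\epsilon^2\|y\|^2\le2\epsilon x_0$. □

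## References

Bhathena A, Fattahi S, Gómez A, Küçükyavuz S (2026) Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103.

Bienstock D, Chen T (2024) Solving convex QPs with structured sparsity under indicator conditions. arXiv preprint.

Choi S, Fattahi S, Gómez A, Han S, Lozano L (2026) Convexification of mixed-integer quadratic optimization via decision diagrams. arXiv:2608.22815.

de Boor C (2005) Divided differences. *Surveys in Approximation Theory* 1:46–69.

Demko S, Moss WF, Smith PW (1984) Decay rates for inverses of band matrices. *Mathematics of Computation* 43(168):491–499.

Fattahi S, Gómez A (2026) Probabilistically exact convexification of mixed-integer quadratic optimization with indicators. arXiv:2611.15492.

Gómez A, Han S, Lozano L (2024) Real-time solution of quadratic optimization problems with banded matrices and indicator variables. arXiv:2405.03051.

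Hodrick RJ, Prescott EC (1997) Postwar U.S. business cycles: An empirical investigation. *Journal of Money, Credit and Banking* 29(1):1–16.

Kornhuber R, Yserentant H (2016) Numerical homogenization of elliptic multiscale problems by subspace decomposition. *Multiscale Modeling & Simulation* 14(3):1017–1036.

Liu P, Fattahi S, Gómez A, Küçükyavuz S (2023) A graph-based decomposition method for convex quadratic optimization with indicators. *Mathematical Programming* 200(2):669–701.

Park SY, Sahai A (2013) Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling. arXiv:1308.6107.

Passenbrunner M, Shadrin A (2014) On almost everywhere convergence of orthogonal spline projections with arbitrary knots. *Journal of Approximation Theory* 180:77–89.

Wang Y (2024) Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149.

Wei L, Atamtürk A, Gómez A, Küçükyavuz S (2024) On the convex hull of convex quadratic optimization problems with indicators. *Mathematical Programming* 204(1):703–737.

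Xu J (1992) Iterative methods by space decomposition and subspace correction. *SIAM Review* 34(4):581–613.

## A Proofs

*Proof of Lemma 1.* Write $J=(a,a+r]$. We use the following norm equivalence throughout. Take a polynomial of degree less than $m$ in the variable $(i-a)/r$, and a residue class in $J$ modulo $s$ or $2s$. For $r\ge r_*$, the largest coefficient, the maximum over the class and the root mean square over the class are comparable up to constants.

**Parts (a)–(c) when $q$ divides $\zeta^s-1$.** Here $m=1$, and the elements of $\mathcal N$ are $s$-periodic. The space $\mathcal N_Z$ depends only on the residue classes that $Z$ meets. In particular, (b) holds with $\pi'=\pi$.

Let $\pi_0\in\mathcal N$ agree with $x$ on the first $\deg q$ entries of $J$, and put $y=x-\pi_0$. On $J$, the sequence $y$ solves the recurrence $Ay=Ax$ with zero initial values. The fundamental solution of this recurrence is bounded, so $\max_J|y|\le Cr^{1/2}\|Ax\|_J$. There are only finitely many sets of residues, so some $\pi\in\mathcal N_Z$ satisfies

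$$\max|\pi-\pi_0|\le C\max_Z|\pi_0|=C\max_Z|y| .$$

This proves (a). Part (c) follows from the identity

$$(A(\eta_Jx))_i=\eta_J(i)(Ax)_i+\sum_jq_j\big(\eta_J(i+j)-\eta_J(i)\big)x_{i+j}.$$

**Parts (a)–(c) when $q=(\zeta^s\pm1)^m$.** For the plus sign, first multiply $x_i$ by $(-1)^{\lfloor i/s\rfloor}$. Up to signs, $A$ then acts as the $m$-th difference $\Delta^m$ on each residue class modulo $s$ separately. We treat one class and relabel it by consecutive integers. The space $\mathcal N$ becomes the polynomials of degree less than $m$.

Let $\pi_0$ interpolate $x$ at the first $m$ points, and put $y=x-\pi_0$. Repeated summation gives

$$
\max|\Delta^jy|\le Cr^{m-j-1/2}\|\Delta^mx\|\qquad(0\le j<m). \tag{12}
$$

For (a), choose $m$ distinct nodes that lie in $Z$ if $|Z|\ge m$, and that include $Z$ otherwise. The interpolant $\pi$ of $x$ at these nodes belongs to $\mathcal N_Z$, and $\pi-\pi_0$ interpolates $y$. A divided difference of order $j$ at integer nodes is a convex combination of divided differences of order $j$ at consecutive integers in their range (Popoviciu's refinement formula; see de Boor 2005). The $j$-th Newton coefficient of $\pi-\pi_0$ is thus at most $\max|\Delta^jy|$ in absolute value. By (12), both $\pi-\pi_0$ and $y$ are bounded by $Cr^{m-1/2}\|\Delta^mx\|$, which proves (a).

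For (b), if $|Z|\ge m$ then $\pi=0$, and we take $\pi'=0$. Otherwise no count reaches the cap $m$. The points $t_l$ of $Z$ can then be matched with the points $t_l'$ of $Z'$ so that $|t_l-t_l'|\le h$. Factor

$$\pi(i)=\sigma(i)\prod_l\frac{i-t_l}r .$$

The rescaled roots range over a compact set, so $\max|\sigma|\le C\max|\pi|$. Replacing each $t_l$ by $t_l'$ gives the required $\pi'$.

For (c), estimate (12) and the norm equivalence for $\pi_0$ give

$$\|\Delta^jx\|\le C\big(r^{m-j}\|\Delta^mx\|+r^{-j}\|x\|\big)\qquad(0\le j\le m).$$

The claim follows from the discrete Leibniz rule and the bound $|\Delta^{m-j}\eta_J|\le Cr^{j-m}$.

**Part (d).** Write $\pi_i=\sum_\omega\omega^iP_\omega((i-a)/r)$, where $\omega$ ranges over the roots of $q$ and $\deg P_\omega<m$. Every root satisfies $\omega^{2s}=1$, so $\pi$ is a polynomial on each class modulo $2s$. The polynomials $P_\omega$ are recovered from these by a discrete Fourier transform. Their coefficients are therefore at most $Cr^{-1/2}\|\pi\|_J$.

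The vector $v=A(\eta_J\pi)$ vanishes in every row on whose indices $\eta_J$ is constant. Hence $v$, $Gv$ and $A^\top Gv$ are supported within distance $2k$ of the middle third of $J$. Since $r\ge12k$, only the Toeplitz part of $G$ is involved. If its symbol is $g$, then $A^\top GA$ acts on $\eta_J\pi$ as the convolution with symbol $q(1/\zeta)g(\zeta)q(\zeta)$. This symbol vanishes to order at least $2m$ at each root $\omega$, while the symbol of $A$ vanishes to order $m$.

By Taylor's formula, a convolution with boundedly many bounded coefficients, whose symbol vanishes to order $m'$ at $\omega$, maps $\omega^if((i-a)/r)$ to a sequence bounded by $Cr^{-m'}\max|f^{(m')}|$. Apply this with $f=\eta P_\omega$ on $[0,1]$, and sum the squares over the at most $r$ nonzero entries. □
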